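\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\Real}{\mathbb R}
\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\bbf}{\mathfrak f}
\newcommand{\bbg}{\mathfrak g}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calN}{\mathcal N}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tT}{\widetilde\Theta}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{defn}{Definition}

\title[A Product Law for Exact Values and Stochastic Gradients]{On a Product Law for Exact Values and Stochastic Gradients in Strongly Log-Concave Sampling}
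\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Metropolis-adjusted stochastic gradient Hamiltonian Monte Carlo (SGHMC) consumes exact values of the potential and noisy gradients. We study the rate at which one can be exchanged for the other. The potential is smooth and $\ell$-strongly convex on $\Real^d$ with condition number $\kappa$, and a point where it is within $d$ of its minimum is given. The oracle supplies smooth convex random potentials whose gradients are unbiased with variance at most $\sigma^2$.

Every sampler that uses $m\le d/4000-1$ exact values and $n$ random potentials needs $(m+1)n\ge\sigma^2/(800\ell)$. Once $m$ is polylogarithmic in $d\kappa/\varepsilon$, this bound is attained up to logarithmic factors at total variation accuracy $\varepsilon$. If $n$ counts individual gradient evaluations, a dyadic version of SGHMC attains it when $\sigma^2\ge\kappa^2\ell d$ and $m\le\sigma^2/(\ell\kappa^{2/3}d^{1/3})$. For $\kappa=O(1)$ and $\sigma^2=\ell d$, the two oracles together need $\tT(\sqrt d)$ queries, although either one alone needs $\Omega(d)$. In that regime Metropolis-adjusted SGHMC with fresh gradients in each iteration can need $\Omega(d)$ queries per relaxation time, whatever its auxiliary distribution.
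\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Hamiltonian Monte Carlo (HMC) samples a \emph{target} density $\bbf\propto e^{-U}$ on $\Real^d$ by moving a particle in the potential $U$, with momentum drawn from an \emph{auxiliary} density $\bbg=e^{-V}$. An implementation asks two things of the potential. Its gradient drives the motion, and its values decide the Metropolis--Hastings test that corrects the motion. Ghosh, Lu and Nowicki~\cite{GLN} consider exact values together with gradients of a random potential $U^\omega$. They allow asymmetric auxiliaries by alternating the direction of motion~\cite{GLN2}, and they ask how convergence depends on the dimension, the auxiliary and the quality of the oracle.

Behind that question lies one about the oracles themselves: how many exact values and how many stochastic gradients does a sample require?

\textbf{Two resources.}
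Let $U$ be smooth and $\ell$-strongly convex, let the gradient noise have variance $\sigma^2$, and put $s^2=\sigma^2/\ell$. We show that $m$ exact values and $n$ draws from the stochastic oracle obey the product law
\[
m\,n\approx s^2
\]
up to logarithmic factors, for $m$ between a polylogarithm and a small multiple of $\min\{d,s^2\}$. The algorithms of~\cite{GLN} are far from this frontier. On a Gaussian example, one relaxation time costs them $m/d+n/s^2\ge2/3$, for every choice of the auxiliary.

\textbf{A different use of exact values.}
Suppose that $F$ estimates $\nabla U(q)$ with an unknown error of length $\delta$. With $\tO(1+\delta^2)$ exact values one can turn $F$ into a draw from $\calN(\nabla U(q),\Id)$. The new error may be much longer than the old one, but its law is known, so it can serve as the thermal noise of Hamiltonian dynamics with friction.

Doing this separately at each of $N$ time steps would give $mn\approx Ns^2$. We avoid the factor $N$ by writing the force along a trajectory as a sum of increments over dyadic time intervals, and giving each scale its own Brownian motion. The particle moves at a bounded speed with high probability, so the noise in these increments falls quickly with the scale.

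\textbf{Literature review.}
SGHMC was introduced in~\cite{CFG}. The schemes of~\cite{ZCD,GF} spread one exact test over many stochastic gradient steps. Complexity bounds have mostly treated one oracle at a time. With stochastic gradients alone, Chen, Chewi, Daskalakis and Rakhlin~\cite{CCDRb} obtain $\tO(\kappa\sqrt d+s^2)$ queries for sub-exponential noise, where $\kappa$ is the condition number. They also show that accuracy $\varepsilon$ costs $\Omega(s^2/\varepsilon)$ if only the variance is bounded; see~\cite{OW} for fixed dimensions. With values alone, random walk Metropolis needs $\tO(\kappa d)$ queries~\cite{ALPW}. With exact gradients, $\tO(\kappa^{2/3}d^{1/3})$ queries suffice~\cite{CCRZ}, and smaller powers of $d$ are known~\cite{CCLZ,OAI}. We do not improve these noise-free bounds.

The closest earlier result is that of Gopi, Lee and Liu~\cite{GLL}. They sample a convex $G$-Lipschitz perturbation of a known $\ell$-strongly convex potential with $\tO(1+G^2/\ell)$ values. If $U$ is known up to a linear term, their method applied to the error of a minibatch mean already suggests the product law. Our upper bounds treat an unknown nonlinear potential. We are not aware of earlier matching bounds for the two oracles together.

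Several of our tools are borrowed. The rejection step is the first-order rejection sampling of~\cite{CCDRa,CCDRb}. Counting Gaussian gradient noise as thermal noise goes back to~\cite{AKW,CFG}. Dyadic telescoping is familiar from multilevel Monte Carlo~\cite{Giles}, nested variance reduction~\cite{ZXG} and tree aggregation~\cite{DNPR}.

\textbf{Summary of our contributions.}
We assume that $U$ is smooth and strongly convex and that a point where $U-\min U\le d$ is known. The realizations $U^\omega$ are smooth and convex, with unbiased gradients of finite variance. All upper bounds are polylogarithmic in $1/\varepsilon$.

{\bf The product law:} If $m+1\le d/4000$, every sampler needs $s^2/(800(m+1))$ realizations (Theorem~\ref{thm:lower}). For $m$ at least polylogarithmic, $\tO(1+s^2/m)$ realizations suffice if each may be read in full (Theorem~\ref{thm:real}).

{\bf Gradient complexity:} For any $M\ge1$, dyadic SGHMC uses $\tO(M)$ values and
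\[
\tO\Big(\frac{s(s+\kappa\sqrt d)}{M}+\frac{\kappa^2d}{M^2}+\kappa^{2/3}d^{1/3}\Big)
\]
gradient evaluations (Theorem~\ref{thm:main}). The least total number of queries is therefore $\tT(\min\{s,d\})$ whenever $\min\{s,d\}\ge\kappa\sqrt d$ (Corollary~\ref{cor:law}).

{\bf Limits of the Metropolis test:} We bound from above the spectral gap of Metropolis-adjusted SGHMC with fresh realizations on a Gaussian target, uniformly over auxiliaries, step sizes and trajectory lengths (Theorem~\ref{thm:MH}).

\textbf{Organization of the paper.}
Sec.~\ref{sec:alg} gives the assumptions and algorithms, and Sec.~\ref{sec:law} the product law. Sec.~\ref{sec:ram} treats the Metropolis test and two weaker oracles. Sec.~\ref{sec:con} records what remains open. The longer proofs are in the appendix.

\section{Algorithms and Assumptions}
\label{sec:alg}

\subsection*{Definitions, Notations and Assumptions}
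We write $|\cdot|$ for the Euclidean norm and $\pi$ for the law with density $\bbf$. Two laws are \emph{within $\varepsilon$} if their total variation distance is at most $\varepsilon$.

\begin{asm}\label{asm:U}
$U\in C^\infty(\Real^d)$ satisfies $\ell\,\Id\preceq\nabla^2U\preceq L\,\Id$ with $\ell>0$. A point $q_0$ with $U(q_0)-\min U\le d$ is given.
\end{asm}

\begin{asm}\label{asm:SG}
The oracle draws independent \emph{realizations} $U^\omega$. Each is convex with an $L$-Lipschitz gradient. For some $\sigma>0$ and every $q$,
\[
\ex\nabla U^\omega(q)=\nabla U(q),\qquad \ex|\nabla U^\omega(q)-\nabla U(q)|^2\le\sigma^2 .
\]
\end{asm}

This is the random potential model of~\cite{GLN}, with the variance made explicit and with no bound on third derivatives.

\begin{defn}
A \emph{value query} returns $U(q)$. A \emph{gradient query} returns $\nabla U^\omega(q)$ for a new or an earlier realization. A \emph{sampler} is an adaptive randomized algorithm that knows $d,\ell,L,\sigma,q_0$. It is \emph{$\varepsilon$-accurate} if, on every instance satisfying the assumptions, the law of its output is within $\varepsilon$ of $\pi$.
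\end{defn}

The law of the output includes the randomness of the oracle. All query budgets hold on every run. Arithmetic is exact and is not counted. Throughout, $0<\varepsilon\le1/2$, $M\ge1$ is a tuning parameter, and
\[
\kappa=L/\ell,\qquad s=\sigma/\sqrt\ell,\qquad N_0=\kappa^{2/3}d^{1/3},\qquad \Lambda=\log(2d\kappa M/\varepsilon).
\]
Constants in $O(\cdot)$ are universal, and $\tO,\tT$ hide powers of $\Lambda$. In algorithms and proofs we rescale $q$ so that $\ell=1$, $L=\kappa$ and $\sigma=s$.

\subsection*{Dirichlet Form and Spectral Gap}
Let $q\sim\pi$, and let $q^+$ be the next state of a $\pi$-invariant Markov chain. Its Dirichlet form and spectral gap are
\[
\calE(h,h)=\tfrac12\ex\big[(h(q^+)-h(q))^2\big],\qquad \mathrm{gap}=\inf_h\frac{\calE(h,h)}{\var_\pi(h)},
\]
where $h$ ranges over nonconstant functions in $L^2(\pi)$. The \emph{relaxation time} is $1/\mathrm{gap}$.

\subsection*{Hamiltonian Monte Carlo Algorithms}\

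\textbf{Metropolis-adjusted SGHMC.}
Let $V$ be differentiable, with $\bbg=e^{-V}$ a probability density. An iteration from $q$ draws $j$ new realizations and independent momenta $p,p'\sim\bbg$. It takes $K$ leapfrog steps of size $\eta$ from $(q,p)$ to $(q_1,\hat p)$, and then $K$ steps of size $-\eta$ from $(q_1,p')$ to $(\hat q,\hat p')$. Each force is the average gradient of a prescribed subset of the $j$ realizations. The point $\hat q$ is accepted with probability $\min\{1,R\}$, where
\begin{equation}\label{eq:ratio}
R=\frac{\bbf(\hat q)\,\bbg(\hat p)\,\bbg(\hat p')}{\bbf(q)\,\bbg(p)\,\bbg(p')}.
\end{equation}
For even $V$, the second leg and the primed factors may be omitted. This covers Algorithms~1 and~2 of~\cite{GLN}.

\textbf{Dyadic SGHMC.}
Our algorithm simulates Hamiltonian motion with friction,
\begin{equation}\label{eq:ULD}
dQ_t=P_t\,dt,\qquad dP_t=-\nabla U(Q_t)\,dt-P_t\,dt+\sqrt2\,dB_t,
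\end{equation}
on $[0,T]$, from $(Q_0,P_0)\sim\calN(q_0,\Id/L)\otimes\calN(0,\Id)$. Fix a depth $J$ and put
\[
\eta_k=T2^{-k}\quad(0\le k\le J),\qquad \beta^2=2/(J+1).
\]
The intervals of \emph{level} $k$ are $[i\eta_k,(i+1)\eta_k)$ for $0\le i<2^k$. Write $t(I)$ for the left endpoint of $I$, and $I^+$ for the interval of the previous level that contains $I$. Define
\begin{equation}\label{eq:D}
D_{[0,T)}=\nabla U(Q_0),\qquad D_I=\nabla U(Q_{t(I)})-\nabla U(Q_{t(I^+)})\quad(k\ge1),
\end{equation}
and put $\theta_I=\sqrt{\eta_k}\,D_I/\beta$ for $I$ of level $k$. The sum $\sum_{I\ni t}D_I$ is the gradient at the last point of the finest grid up to time $t$.

Algorithm~\ref{algo:dyadic} in Sec.~\ref{sec:pseudo} never computes $D_I$. For each $I$ it needs only one vector $Y_I$ with law close to $\calN(\theta_I,\Id)$. It also has a speed limit $A$, and it requests $Y_I$ at a level $k\ge1$ only if
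\begin{equation}\label{eq:speed}
|Q_{t(I)}-Q_{t(I^+)}|\le A\eta_k .
\end{equation}

\subsection*{Preliminary Results}
We quote two convergence theorems, both for $U$ as in Assumption~\ref{asm:U} with $\ell=1$.

\begin{lem}[Lu~\cite{Lu}; Li and Lu~{\cite[(1.19)]{LiLu}}]\label{lem:Lu}
Let $\mu=\pi\otimes\calN(0,\Id)$. There are universal $c,C>0$ such that the law $\mu_t$ of a solution of~\eqref{eq:ULD} satisfies $\KL(\mu_t\|\mu)\le Ce^{-ct}\KL(\mu_0\|\mu)$.
\end{lem}

\begin{lem}[Proximal sampler~\cite{LST,CCSW}]\label{lem:prox}
Let $h>0$ and $\nu_y(x)\propto\exp(-U(x)-|x-y|^2/(2h))$. The Markov step that draws $y\sim\calN(x,h\,\Id)$ and then $x^+\sim\nu_y$ multiplies $\KL(\cdot\|\pi)$ by at most $(1+h)^{-2}$.
\end{lem}

Under $\calN(q_0,\Id/L)$ the mean of $U$ is at most $U(q_0)+d/2$. Also $\int e^{-U}\le e^{-\min U}\int e^{-|q|^2/2}dq$. Together these give
\begin{equation}\label{eq:init}
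\KL\big(\calN(q_0,\Id/L)\,\|\,\pi\big)\le d+\tfrac d2\log\kappa .
\end{equation}

The next lemma is a form of first-order rejection sampling~\cite{CCDRa}. We will need both its quadratic cost for large shifts and its linear cost for small ones. It is proved in Sec.~\ref{sec:shift}.

\begin{lem}[Gaussian shift]\label{lem:shift}
Let $\delta>0$ and $\lambda\ge1$. Let $X$ be a random vector with mean $\theta$ and $|X|\le\delta$. Suppose that a \emph{probe} at $v\in\Real^d$ returns an independent copy of a random variable $W(v)$ with $|W(v)-v\cdot X|\le e^{-\lambda^2/4}$. Then the output of Algorithm~\ref{algo:shift} is within $12(1+\lambda^2\delta^2)e^{-\lambda^2/4}$ of $\calN(\theta,\Id)$. Whatever the probes return, their number $N$ satisfies
\[
\ex e^{N/50}\le\exp(\lambda\delta+\lambda^2\delta^2).
\]
\end{lem}

\begin{lem}[Nemirovski and Yudin~\cite{NY}]\label{lem:robust}
Suppose that each of $r$ independent vectors lies within a known distance $\rho$ of $D$ with probability at least $3/4$. Then one can select one of them that lies within $3\rho$ of $D$ with probability at least $1-e^{-r/8}$.
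\end{lem}
\begin{proof}
By Hoeffding's inequality, more than half of the vectors lie within $\rho$ of $D$ with the stated probability. On that event some vector is within $2\rho$ of more than half of them, and any such vector is within $3\rho$ of $D$.
\end{proof}

\section{The Product Law in Euclidean Spaces}
\label{sec:law}

The key lemma reduces sampling from $\pi$ to the Gaussian draws $Y_I$. It is proved in Sec.~\ref{sec:key}.

\begin{lem}\label{lem:key}
Under Assumption~\ref{asm:U}, there are $T=O(\Lambda)$, $A=O(\sqrt{d\Lambda})$ and $J=O(\Lambda)$, depending only on $d,\kappa,\varepsilon$, with the following property. Suppose that each requested $Y_I$ is within $\varepsilon'$ of $\calN(\theta_I,\Id)$, conditionally on everything generated for earlier intervals and on the initial state. Then the output of Algorithm~\ref{algo:dyadic} is within $\varepsilon/2+2^{J+1}\varepsilon'$ of $\pi$.
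\end{lem}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{asm:U} and~\ref{asm:SG}, for every $M\ge1$ there is an $\varepsilon$-accurate sampler that makes $O(\Lambda^2M)$ value queries and
\[
O\Big(\Lambda^6\Big[\frac{s(s+\kappa\sqrt d)}{M}+\frac{\kappa^2d}{M^2}+\kappa^{2/3}d^{1/3}\Big]\Big)
\]
gradient queries. It evaluates each realization at no more than two points.
\end{thm}

\begin{proof}
Take $T,A,J$ from Lemma~\ref{lem:key}, and let $r=\lambda^2=\lceil C\Lambda\rceil$ for a large universal $C$. For an interval $I$ of level $k$, let $\Xi$ be the expression~\eqref{eq:D} with one new realization $U^\omega$ in place of $U$. It is unbiased for $D_I$ and costs at most two gradient queries. For $k\ge1$, \eqref{eq:speed} gives $|\Xi|\le LA\eta_k$. Hence $\ex|\Xi-D_I|^2\le\sigma_k^2$, where
\[
\sigma_0=\sigma,\qquad \sigma_k=\min\{2\sigma,LA\eta_k\}\quad(k\ge1).
\]
Put $G=\min\{M,N_0\}\ge1$. Call level $k$ \emph{coarse} if $2^k\le G$, and \emph{fine} otherwise.

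\emph{Coarse levels.} Form $r$ independent averages, each of
\[
b_k=\big\lceil 36\,T\sigma_k^2/(\beta^2M)\big\rceil
\]
copies of $\Xi$. By Chebyshev's inequality and Lemma~\ref{lem:robust}, they yield a vector $F_I$ with $|F_I-D_I|\le6\sigma_k/\sqrt{b_k}$, except with probability $e^{-r/8}$. In that case
\[
X=\sqrt{\eta_k}\,(D_I-F_I)/\beta\quad\text{satisfies}\quad |X|^2\le\delta_k^2:=M2^{-k}.
\]
Given $F_I$, the vector $X$ is deterministic. For $u>0$, the quotient $(U(q+uv)-U(q))/u$ differs from $v\cdot\nabla U(q)$ by at most $Lu|v|^2/2$. So four value queries give $v\cdot X$ to any prescribed precision. Apply Lemma~\ref{lem:shift} with these probes, and add $\sqrt{\eta_k}F_I/\beta$ to the result to obtain $Y_I$.

Since $\delta_k\ge1$ on coarse levels,
\begin{equation}\label{eq:vals}
\sum_{k\text{ coarse}}2^k(\lambda\delta_k+\lambda^2\delta_k^2)\le2(J+1)\lambda^2M=O(\Lambda^2M).
\end{equation}
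For $k\ge1$ we have $2^k\sigma_k^2\le LAT\sigma_k$. The number of gradient queries spent on all the $F_I$ is thus at most
\begin{equation}\label{eq:coarse}
2r\sum_{k\text{ coarse}}2^kb_k\le4rG+\frac{72\,rT}{\beta^2M}\Big(\sigma^2+J\cdot LAT\cdot\min\{2\sigma,LAT\}\Big).
\end{equation}
This is $O\big(\Lambda N_0+\Lambda^6s(s+\kappa\sqrt d)/M\big)$.

\emph{Fine levels.} No values are used here. Obtain $Y_I$ from Lemma~\ref{lem:shift} with the random vector $X=\sqrt{\eta_k}\,\Xi/\beta$ and $\delta_k=LA\eta_k^{3/2}/\beta$. Each probe costs two gradient queries. Write $\lambda\delta_k=\Gamma2^{-3k/2}$, where $\Gamma=\lambda LAT^{3/2}/\beta=O(\Lambda^3\kappa\sqrt d)$. Since $G^3\le\kappa^2d$,
\begin{equation}\label{eq:fine}
\sum_{k\text{ fine}}2^k(\lambda\delta_k+\lambda^2\delta_k^2)=O\big(\Gamma G^{-1/2}+\Gamma^2G^{-2}\big)=O\big(\Lambda^6\kappa^2d/G^2\big).
\end{equation}
Here $\kappa^2d/G^2=\max\{\kappa^2d/M^2,N_0\}$.

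\emph{Accuracy and budgets.} The hypothesis of Lemma~\ref{lem:key} holds with
\[
\varepsilon'=e^{-r/8}+12\big(1+\lambda^2\max_k\delta_k^2\big)e^{-\lambda^2/4}.
\]
Both $2^J$ and $\max_k\delta_k$ are $e^{O(\Lambda)}$, independently of $C$. So $2^{J+1}\varepsilon'\le\varepsilon/4$ when $C$ is large.

The numbers $\delta_k$ are deterministic, so the exponential moments in Lemma~\ref{lem:shift} multiply under successive conditioning. Let $\Sigma$ be the sum in~\eqref{eq:vals} or in~\eqref{eq:fine}. The corresponding number of probes exceeds $50(\Sigma+\log(8/\varepsilon))$ with probability at most $\varepsilon/8$. Stop and output $q_0$ if either budget is about to be exceeded. The total error is at most $\varepsilon/2+\varepsilon/4+\varepsilon/4$.
\end{proof}

If we count realizations instead of their evaluations, all polynomial dependence on $d$ and $\kappa$ disappears.

\begin{thm}\label{thm:real}
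Under Assumptions~\ref{asm:U} and~\ref{asm:SG}, for every $M\ge1$ there is an $\varepsilon$-accurate sampler that makes $O(\Lambda^2M)$ value queries and uses $O(\Lambda+\Lambda^2s^2/M)$ realizations, each of which it reads in full.
\end{thm}

The lower bound holds against this stronger kind of access.

\begin{thm}\label{thm:lower}
Suppose that a sampler is $\frac12$-accurate under Assumptions~\ref{asm:U} and~\ref{asm:SG}. Suppose also that it makes at most $m\le d/4000-1$ value queries and uses at most $n$ realizations, which it may read in full. Then
\[
(m+1)\,n\ge s^2/800 .
\]
This holds already for Gaussian targets and additive Gaussian noise of known covariance.
\end{thm}

Theorems~\ref{thm:real} and~\ref{thm:lower} are proved in Secs.~\ref{sec:real} and~\ref{sec:lower}.

\begin{cor}\label{cor:law}
Under Assumptions~\ref{asm:U} and~\ref{asm:SG}, the following hold for $\varepsilon$-accurate samplers, with a universal constant $C$ and up to powers of $\log(2d\kappa/\varepsilon)$.
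\begin{enumerate}
\item Allow $m$ value queries, where $C\log^2(2d\kappa/\varepsilon)\le m\le d/4000-1$. The least number of realizations, read in full, is $\tT(1+s^2/m)$. If also $s\ge\kappa\sqrt d$ and $m\le s^2/N_0$, the least number of gradient queries is $\tT(s^2/m)$.
\item The least total number of value and gradient queries is at least $\min\{s/29,\,d/4000\}-1$, and at most $\tO(\min\{s,d\}+\kappa\sqrt d)$.
\end{enumerate}
\end{cor}
\begin{proof}
A sampler with $n$ gradient queries sees at most $n$ realizations, so all the lower bounds follow from Theorem~\ref{thm:lower}. For the upper bounds in (1), take $M=m/(C\log^2(2d\kappa/\varepsilon))$ in Theorems~\ref{thm:real} and~\ref{thm:main}.

For (2) with $s\le d$, take $M=s+\kappa\sqrt d$ in Theorem~\ref{thm:main}, and note that $N_0\le\kappa\sqrt d$. For $s>d$, take $M=\kappa\sqrt d$ and change level $0$ only: compute $\nabla U(Q_0)$ to arbitrary precision from $d+1$ values, and draw $Y_{[0,T)}$ directly. This removes the term $\sigma^2$ from~\eqref{eq:coarse}. The remaining costs are $\tO(M+\kappa^2d/M+N_0)=\tO(\kappa\sqrt d)$.
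\end{proof}

\begin{rem}\label{rem:example}
Let $\kappa=O(1)$ and $\sigma^2=\ell d$, so that the noise is about as long as a typical gradient. Theorem~\ref{thm:lower} with $m=0$, and then with $n=0$, shows that either oracle alone needs $\Omega(d)$ queries. Together they need $\tT(\sqrt d)$.
\end{rem}

\section{Ramifications}
\label{sec:ram}

We first locate the Metropolis test relative to the product law. We then weaken Assumption~\ref{asm:SG} in two ways.

\textbf{General auxiliary distributions.}
To be accepted, a trajectory must predict its change in potential energy from noisy gradients. The kinetic energy cannot supply the missing information, even if it is designed for the target.

\begin{thm}\label{thm:MH}
Let $U(q)=\ell|q|^2/2$ and $U^\omega(q)=U(q)+\xi\cdot q$ with $\xi\sim\calN(0,(\sigma^2/d)\Id)$. Consider any $\pi$-invariant Metropolis-adjusted SGHMC chain as in Sec.~\ref{sec:alg}, with $j$ new realizations per iteration and with or without alternating directions. For all $V$, $\eta$ and $K$,
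\[
\mathrm{gap}\le\frac32\Big(\frac1d+\frac{j}{s^2}\Big).
\]
Thus the $m=1/\mathrm{gap}$ tests and $n=j/\mathrm{gap}$ realizations of one relaxation time satisfy $m/d+n/s^2\ge2/3$.
\end{thm}

\begin{proof}
Let $\ell=1$ and $q\sim\calN(0,\Id)$. For fixed $\xi_1,\dots,\xi_j$, the map $(q,p,p')\mapsto(\hat q,\hat p,\hat p')$ is a composition of shears. It preserves Lebesgue measure, so~\eqref{eq:ratio} gives $\ex R=1$.

Let $\calF$ be generated by $p$, $p'$ and the vectors $X_i=q+\xi_i$. The $i$-th realization has gradient $X_i+z$ at the point $q+z$. By induction over the leapfrog steps, all momenta and all displacements from $q$ are $\calF$-measurable. In particular, so are $\hat p$, $\hat p'$ and $\Delta=\hat q-q$. Hence $\log R$ equals $-q\cdot\Delta$ plus an $\calF$-measurable term.

Given $\calF$, the point $q$ is Gaussian with covariance $v\,\Id$, where $1/v=1+jd/\sigma^2$. So $\log R$ is conditionally Gaussian with variance $v|\Delta|^2$, and
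\[
\ex[\sqrt R\mid\calF]=e^{-v|\Delta|^2/8}\sqrt{\ex[R\mid\calF]} .
\]
Now use $\min\{1,R\}\le\sqrt R$, the bound $xe^{-vx/8}\le8/(ev)$, and Jensen's inequality:
\[
\ex\big[\min\{1,R\}\,|\Delta|^2\big]\le\frac8{ev}\,\ex\sqrt{\ex[R\mid\calF]}\le\frac3v .
\]
The left side is twice the sum of the Dirichlet forms of the $d$ coordinate functions. Each of these has variance one, so $\mathrm{gap}\le3/(2dv)$.
\end{proof}

In the regime of Remark~\ref{rem:example}, a relaxation time therefore costs $\Omega(d)$ queries.

\textbf{Oracles that cannot be re-evaluated.}
Some gradient estimates do not come from a random potential that can be queried twice. A weaker exchange rate survives for them.

\begin{pro}\label{pro:oneshot}
Let Assumption~\ref{asm:U} hold. Suppose only that each gradient query returns an independent unbiased estimate of $\nabla U(q)$ with variance at most $\sigma^2$. For $M\ge N_0$, there is an $\varepsilon$-accurate sampler with $\tO(M)$ value queries and $\tO\big((1+s^2/M)(1+\kappa\sqrt{d/M})\big)$ gradient queries.
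\end{pro}
\begin{proof}
Repeat the proof of Theorem~\ref{thm:main} with $G=\max\{1,\kappa\sqrt{d/M}\}$, which satisfies $G\le N_0\le M$. On coarse levels, build $\Xi$ from independent queries and take $\sigma_k=2\sigma$. They cost $\tO(M)$ values and $\tO(G(1+s^2/M))$ gradients. On fine levels, take the deterministic vector $X=\theta_I$ and probe it with values. It satisfies $|X|\le\delta_k$ because $\nabla U$ is $L$-Lipschitz. By~\eqref{eq:fine}, the cost is $\tO(\kappa^2d/G^2)=\tO(M)$ values.
\end{proof}

In the regime of Remark~\ref{rem:example}, the choice $M=d^{3/5}$ gives $\tO(d^{3/5})$ queries in total.

\textbf{Infinite variance.}
Heavier tails change the exponent in the product law, to $m\,n^{2-2/\alpha}\approx s^2$ when the noise term dominates. The proof is in Sec.~\ref{sec:lower}.

\begin{pro}\label{pro:heavy}
Fix $\alpha\in(1,2)$. Keep Assumptions~\ref{asm:U} and~\ref{asm:SG}, but replace the variance bound by $\ex|\nabla U^\omega(q)-\nabla U(q)|^\alpha\le\sigma^\alpha$. For every $M\ge1$, there is an $\varepsilon$-accurate sampler with $\tO(M)$ value queries and
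\[
\tO\big((s^2/M)^{\alpha/(2\alpha-2)}+\kappa^2d/M+N_0\big)
\]
gradient queries, where the hidden factors depend on $\alpha$. Conversely, every $\frac12$-accurate sampler with $m$ value queries and $n$ realizations satisfies
\[
m+1\ge c\min\big\{d,\ s^2(n+1)^{-(2-2/\alpha)}\big\}
\]
for a universal $c>0$.
\end{pro}

\section{Conclusions}
\label{sec:con}

For smooth strongly log-concave targets, exact values and realizations of the stochastic oracle are exchanged along a hyperbola, until the number of values is comparable to the dimension. Metropolis-adjusted SGHMC with fresh realizations misses this gain for every auxiliary distribution.

Three limitations remain. For individual gradient queries, our bounds match only in the noise-dominated range of Corollary~\ref{cor:law}. For oracles that cannot be re-evaluated, a factor $1+\kappa\sqrt{d/M}$ separates them. Finally, we have counted queries and not arithmetic. As written, Algorithm~\ref{algo:dyadic} uses a grid of $\tO(\kappa\sqrt d/\varepsilon)$ points, and we give no running time for Theorem~\ref{thm:real}.

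\appendix

\bigskip
The appendix lists the algorithms in Sec.~\ref{sec:pseudo}. It proves Lemmata~\ref{lem:shift} and~\ref{lem:key} in Secs.~\ref{sec:shift} and~\ref{sec:key}, Theorem~\ref{thm:real} in Sec.~\ref{sec:real}, and Theorem~\ref{thm:lower} and Proposition~\ref{pro:heavy} in Sec.~\ref{sec:lower}.

\section{Dyadic SGHMC and Gaussian Shift Algorithms}
\label{sec:pseudo}

Algorithm~\ref{algo:dyadic} builds continuous paths $Z^0,\dots,Z^J$ from the origin, one interval at a time. The state solves the linear equation
\begin{equation}\label{eq:linear}
dQ_t=P_t\,dt,\qquad dP_t=-P_t\,dt-\sum_{k=0}^JdZ^k_t .
\end{equation}
When $I$ is reached, every $Z^k$ is known on $[0,t(I)]$, and so is $Q$.

\begin{algorithm}[H]
\caption{Dyadic SGHMC}\label{algo:dyadic}
\begin{algorithmic}
\STATE \textbf{Initialization:} $T,A,J$; draw $Q_0\sim\calN(q_0,\Id/L)$ and $P_0\sim\calN(0,\Id)$
\FOR{each interval $I$, ordered by $t(I)$ and then by its level $k$}
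\STATE Solve~\eqref{eq:linear} up to time $t(I)$
\STATE If $k\ge1$ and~\eqref{eq:speed} fails, stop and output $q_0$
\STATE Request $Y_I$, and draw an independent standard Brownian bridge $b$ on $[0,\eta_k]$
\STATE Set $Z^k_{t(I)+u}=Z^k_{t(I)}+\beta\big(uY_I/\sqrt{\eta_k}+b_u\big)$ for $0\le u\le\eta_k$
\ENDFOR
\STATE Solve~\eqref{eq:linear} up to time $T$ and output $Q_T$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Gaussian shift}\label{algo:shift}
\begin{algorithmic}
\STATE \textbf{Initialization:} $a=\lceil\lambda^2\delta^2\rceil$ and $B=\lambda\delta/\sqrt a\le1$
\FOR{$i=1,\dots,a$}
\REPEAT
\STATE Draw $v_i\sim\calN(0,\Id)$ and $S\sim\mathrm{Poisson}(2B)$
\STATE Probe $S$ times at $v_i/\sqrt a$, and clip the answers to $[-B,B]$ to get $W_1,\dots,W_S$
\STATE Accept $v_i$ with probability $\prod_{l=1}^S\frac{B+W_l}{2B}$
\UNTIL{$v_i$ is accepted}
\ENDFOR
\STATE Output $(v_1+\dots+v_a)/\sqrt a$
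\end{algorithmic}
\end{algorithm}

\section{Proof of Lemma~\ref{lem:shift}}
\label{sec:shift}

Let $\varphi$ be the standard Gaussian density. Put $X'=X/\sqrt a$ and $\theta'=\theta/\sqrt a$, so that $|X'|\le B/\lambda\le1$. Let $w(v)\in[-B,B]$ be the mean of a clipped answer for the proposal $v$. By the Poisson generating function, $v$ is accepted with probability $e^{w(v)-B}$. The accepted vectors are therefore independent, with density proportional to $e^w\varphi$.

Clipping is $1$-Lipschitz, so
\[
|w(v)-v\cdot\theta'|\le e^{-\lambda^2/4}+\ex_X\big(|v\cdot X'|-B\big)_+ .
\]
For a standard normal scalar $g$ we have $\ex(|g|-\lambda)_+^2\le e^{-\lambda^2/2}$. Hence $\|w-v\cdot\theta'\|_{L^2(\varphi)}\le2e^{-\lambda^2/4}$. Both $e^w$ and $e^{v\cdot\theta'}$ have $L^2(\varphi)$ norm at most $e$. From $|e^x-e^y|\le(e^x+e^y)|x-y|$ and the Cauchy--Schwarz inequality,
\[
\int|e^{w(v)}-e^{v\cdot\theta'}|\,\varphi(v)\,dv\le12e^{-\lambda^2/4}.
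\]
Since $\int e^{v\cdot\theta'}\varphi\ge1$, each accepted vector is within $12e^{-\lambda^2/4}$ of $\calN(\theta',\Id)$. Summing over the $a\le1+\lambda^2\delta^2$ vectors proves the first claim.

A round with $S=0$ always accepts. So the number of probes for one vector is at most the sum $N'$ of independent $\mathrm{Poisson}(2B)$ variables up to the first zero. Summing a geometric series gives $\ex e^{N'/50}=1/(1-x)$, where
\[
x=e^{2B}\big(\exp(2B(e^{1/50}-1))-1\big)\le B/2 .
\]
Thus $\ex e^{N'/50}\le e^B$. Finally, $aB=\lambda\delta\sqrt a\le\lambda\delta+\lambda^2\delta^2$. \qed

\section{Proof of Lemma~\ref{lem:key}}
\label{sec:key}

\textbf{The exact motion.}
By Lemma~\ref{lem:Lu}, \eqref{eq:init} and Pinsker's inequality, we can choose $1\le T=O(\Lambda)$ so that $Q_T$ in~\eqref{eq:ULD} is within $\varepsilon/8$ of $\pi$.

Let $\mathcal H_t=U(Q_t)-\min U+|P_t|^2/2$. By It\^o's formula,
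\[
\mathcal H_t=\mathcal H_0+td-\int_0^t|P_u|^2\,du+\sqrt2\int_0^tP_u\cdot dB_u .
\]
So $\exp(\mathcal H_t-\mathcal H_0-td)$ is a positive local martingale. With $x=\log(16/\varepsilon)$, it follows that $\sup_{t\le T}\mathcal H_t\le\mathcal H_0+Td+x$, except with probability $\varepsilon/16$.

Write $Q_0=q_0+\zeta/\sqrt L$. Since $|\nabla U(q_0)|^2\le2Ld$, smoothness gives $\mathcal H_0\le2d+|\zeta|^2+|P_0|^2$. By the $\chi^2$ tail bound, this is at most $6d+3x$, except with probability $\varepsilon/16$. Set $A^2=2(6d+Td+4x)+1$. Then $|P_t|<A$ on all of $[0,T]$ with probability at least $1-\varepsilon/8$.

\textbf{The frozen motion.}
Replace $\nabla U(Q_t)$ in~\eqref{eq:ULD} by $\nabla U(Q_{\bar t})$, where $\bar t=\eta_J\lfloor t/\eta_J\rfloor$. Until $|P|$ first reaches $A$, the two drifts differ by at most $LA\eta_J$ along any path. By Girsanov's theorem, the relative entropy between the two path laws, stopped at that time, is at most $T(LA\eta_J)^2/4$.

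Let $J$ be the least integer with $2^J\ge4LAT^{3/2}/\varepsilon$. The stopped laws are then within $\varepsilon/8$. So the two motions can be coupled to agree on $[0,T]$, with $|P|<A$ throughout, except with probability $\varepsilon/4$. On that event~\eqref{eq:speed} always holds, because $0\le t(I)-t(I^+)\le\eta_k$.

\textbf{The ideal algorithm.}
Run Algorithm~\ref{algo:dyadic} without the test~\eqref{eq:speed}, and with $Y_I=\theta_I+g_I$ for independent standard Gaussian vectors $g_I$. On $I$,
\[
Z^k_{t(I)+u}-Z^k_{t(I)}=uD_I+\beta\big(ug_I/\sqrt{\eta_k}+b_u\big).
\]
The bracket is a standard Brownian motion on $[0,\eta_k]$. These pieces are independent over all $I$, and independent of the initial state. Concatenating them gives independent Brownian motions $B^0,\dots,B^J$, and
\[
\sum_kdZ^k_t=\sum_{I\ni t}D_I\,dt+\beta\sum_kdB^k_t=\nabla U(Q_{\bar t})\,dt-\sqrt2\,dB_t ,
\]
where $B=-(J+1)^{-1/2}\sum_kB^k$ is a standard Brownian motion. So the ideal algorithm generates exactly the frozen motion. With the test restored, its output is within $\varepsilon/8+\varepsilon/4$ of $\pi$.

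Finally, couple the actual and ideal draws $Y_I$ one at a time. There are fewer than $2^{J+1}$ intervals, so the two runs differ with probability at most $2^{J+1}\varepsilon'$. \qed

\section{Proof of Theorem~\ref{thm:real}}
\label{sec:real}

Put $h=1/M$. By Lemma~\ref{lem:prox} and~\eqref{eq:init}, $N=O(M\Lambda)$ proximal steps from $\calN(q_0,\Id/L)$ end within $\varepsilon/2$ of $\pi$. We implement the draws from $\nu_y$ using one set of realizations for all steps.

Let $r=t=\lambda^2=\lceil C\Lambda\rceil$. Draw $r$ batches, each of
\[
b=\lceil64(1+\lambda)^2h\sigma^2\rceil
\]
realizations, and let $\bar U_i$ be the average of batch $i$. Define $\nu_{y,i}$ like $\nu_y$, with $\bar U_i$ in place of $U$, and let $\rho_y=r^{-1}\sum_i\nu_{y,i}$. The sampler knows $\rho_y$. In place of a draw from $\nu_y$, it runs $t$ steps of the independence Metropolis chain with target $\nu_y$ and proposal $\rho_y$, started from $\rho_y$. This takes $N(t+1)=O(\Lambda^2M)$ values and $rb=O(\Lambda+\Lambda^2\sigma^2/M)$ realizations in total.

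\textbf{The proposal covers the target.}
Fix $y$ and $i$, and let $\ex$ denote the average over the batches. The function $H=\bar U_i-U$ satisfies $\ex|\nabla H(x)|^2\le\sigma^2/b$ for every $x$, and
\begin{equation}\label{eq:logratio}
\log\frac{\nu_{y,i}(x)}{\nu_y(x)}=-\big(H(x)-\nu_y(H)\big)-\KL(\nu_y\|\nu_{y,i}).
\end{equation}
Both measures are $h^{-1}$-strongly log-concave. The logarithmic Sobolev inequality for $\nu_{y,i}$ gives $\ex\KL(\nu_y\|\nu_{y,i})\le h\sigma^2/(2b)\le1/8$.

Let $\psi(x)=(\ex|H(x)-\nu_y(H)|^2)^{1/2}$. By Minkowski's inequality along segments, $\psi$ is $(\sigma/\sqrt b)$-Lipschitz. The Poincar\'e inequality for $\nu_y$ gives $\nu_y(\psi^2)\le h\sigma^2/b$. By concentration of Lipschitz functions,
\[
\psi(x)\le(1+\lambda)\sigma\sqrt{h/b}\le1/8
\]
outside a set of $\nu_y$-measure at most $e^{-\lambda^2/2}$.

For each such $x$, the expression~\eqref{eq:logratio} has mean absolute value at most $1/4$. So $\nu_{y,i}(x)\ge\nu_y(x)/e$ with probability at least $3/4$. By Hoeffding's inequality, $\rho_y(x)\ge\nu_y(x)/6$ except with probability $e^{-r/8}$. Put $S_y=\{\rho_y\ge\nu_y/6\}$ and $\zeta_y=\nu_y(S_y^c)$. We have shown that
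\[
\ex\zeta_y\le e^{-\lambda^2/2}+e^{-r/8}\qquad\text{for every fixed }y .
\]

\textbf{The inner chain mixes.}
Condition on the batches. Every proposal lies in $S_y$ except with probability $\rho_y(S_y^c)\le\zeta_y$. So the inner chain and a stationary copy both stay in $S_y$ for $t$ steps, except with probability $2(t+1)\zeta_y$. For $x,x'\in S_y$, the density of an accepted move from $x$ to $x'$ is
\[
\min\{\rho_y(x'),\ \nu_y(x')\rho_y(x)/\nu_y(x)\}\ge\nu_y(x')/6 .
\]
If $\zeta_y\le1/2$, two copies in $S_y$ can thus be made to meet in one step with probability at least $1/12$. The output of the inner chain is therefore within
\[
e_y=(11/12)^t+2(t+1)\zeta_y
\]
of $\nu_y$. This bound is trivially true if $\zeta_y>1/2$.

\textbf{Reusing the batches.}
Given the batches, telescoping bounds the distance between the implemented and the exact proximal chains by the sum of the means of $e_y$ along the \emph{exact} chain. That chain is independent of the batches. Averaging over them, the total error is at most $\varepsilon/2+N\sup_y\ex e_y$. This is at most $\varepsilon$ when $C$ is large. \qed

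\section{Lower Bounds and Heavy Tails}
\label{sec:lower}

Both lower bounds use $q_0=0$ and $U_\theta(q)=|q|^2/2-\theta\cdot q$, whose target is $\calN(\theta,\Id)$. Assumption~\ref{asm:U} holds when $|\theta|^2\le2d$. A value query reveals one linear functional of $\theta$.

We use the following standard fact, which follows by conditioning on one query at a time. Suppose that $\theta$ is Gaussian with covariance $v\,\Id$, and that it is measured along adaptively chosen orthonormal directions. Then the centered measurements are independent $\calN(0,v)$ variables. Given them, the component of $\theta$ orthogonal to those directions keeps its prior mean and has isotropic variance $v$. Arbitrary linear queries reduce to this case by Gram--Schmidt orthogonalization.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Pi$ be the projection onto the first $r=2(m+1)$ coordinates. Draw $\theta\sim\calN(0,400\,\Pi)$, and let $U^\omega=U_{\theta+\xi}$ with $\xi\sim\calN(0,(\sigma^2/r)\Pi)$. Assumption~\ref{asm:SG} holds. By Markov's inequality, $|\theta|^2\le2d$ with probability at least $0.9$.

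The set $\{y:|\Pi(y-\theta)|^2\le10r\}$ has target probability at least $0.9$. So the output $Y$ of a $\frac12$-accurate sampler satisfies
\begin{equation}\label{eq:close}
\pr\big(|\Pi(Y-\theta)|^2\le10r\big)\ge0.9\cdot0.4=0.36 .
\end{equation}

Suppose that $(m+1)n\le\sigma^2/800$, and reveal all $n$ realizations at the start. On the range of $\Pi$, the posterior of $\theta$ is then an isotropic Gaussian with variance $(1/400+nr/\sigma^2)^{-1}\ge200$. After the value queries, this variance persists on a subspace of dimension $k\ge m+2\ge r/2$. Given what the sampler has seen, $Y$ is independent of $\theta$. Anderson's inequality and the Chernoff bound show that the probability in~\eqref{eq:close} is at most
\[
\sup_{k\ge2}\pr(\chi^2_k\le k/10)\le\sup_{k\ge2}(e/10)^{k/2}<0.28 .
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:heavy}]
\emph{Upper bound.} Let $\xi_1,\dots,\xi_b$ be independent gradient errors at one point. Symmetrization gives
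\[
\ex\Big|\sum_i\xi_i\Big|^\alpha\le2^\alpha\,\ex\Big(\sum_i|\xi_i|^2\Big)^{\alpha/2}\le2^\alpha b\sigma^\alpha .
\]
So their average has length at most $8\sigma b^{1/\alpha-1}$ with probability at least $3/4$. In the proof of Theorem~\ref{thm:main}, take $\sigma_k=LA\eta_k$ for $k\ge1$, and
\[
b_0=\big\lceil(576\,T\sigma^2/(\beta^2M))^{\alpha/(2\alpha-2)}\big\rceil .
\]
Lemma~\ref{lem:robust} again gives $|X|^2\le M$ at level $0$. By~\eqref{eq:coarse} and~\eqref{eq:fine}, the other levels cost $\tO(\kappa^2d/M+N_0)$ gradient queries.

\emph{Lower bound.} We hide $\theta$ in a rare realization, as in~\cite{CCDRb}. Put
\[
u=\frac1{4(n+1)},\qquad \delta^2=\min\{d,\ \sigma^2u^{2-2/\alpha}/8\}.
\]
It suffices to show that $\delta^2\le1000(m+1)$, so assume $\delta^2\ge1000$. Draw $\theta\sim\calN(0,(\delta^2/d)\Id)$. Let $U^\omega=U_{\theta/u}$ with probability $u$, and $U^\omega=U_0$ otherwise.

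By Chebyshev's inequality, $\delta^2/2\le|\theta|^2\le2\delta^2$ with probability at least $0.99$. For such $\theta$ the assumptions hold, since the $\alpha$-th moment of the noise is at most $2|\theta|^\alpha u^{1-\alpha}\le\sigma^\alpha$. For the same $\theta$, Chebyshev's inequality gives the set
\[
\{y:\ \theta\cdot y\ge\delta^2/4,\ |y|\le3\sqrt d\}
\]
a target probability of at least $0.99$.

Let $Y$ be the output when every realization is replaced by $U_0$. This changes the law of the output by at most $nu\le1/4$. So $Y$ lies in the set above with probability at least $0.99\,(0.99-3/4)\ge1/5$. With $\hat Y=Y/|Y|$, and $\hat Y=0$ if $Y=0$, we obtain
\[
\ex(\theta\cdot\hat Y)^2\ge\delta^4/(720\,d).
\]
On the other hand, $Y$ depends on $\theta$ only through $m$ linear measurements. The measured component of $\theta$ has mean square at most $m\delta^2/d$. The other component is conditionally centered and contributes at most $\delta^2/d$ to $\ex(\theta\cdot\hat Y)^2$. Hence $\delta^2\le720(m+1)$.
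\end{proof}

\end{document}
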